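\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cA{\mathcal A}
\def\cN{\mathcal N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Testing row sparsity and estimating the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n_1\times n_2$ matrix with at most $s$ non-zero entries per row can be estimated in Gaussian noise at the same rate as a vector with the same total number of non-zero entries. We show that this equivalence fails for two basic problems of inference: testing the sparsity assumption and estimating the noise variance. We derive non-asymptotic minimax rates for both. They undergo a transition near $n_1=(sn_2)^{s+1}$. Below it, the rows give no extra information about the variance, and testing row sparsity can be as hard as estimating the whole matrix. Above it, the logarithmic rates of the vector theory are replaced by the polynomial rate $n_1^{-1/(2s+2)}$.
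\end{abstract}

\section{Introduction}

Guarantees for sparse estimators usually rest on two premises: the parameter is sparse, and the noise level is known. For a vector observed in Gaussian noise, it is well understood how far the data can replace these premises. Carpentier and Verzelen \cite{CV} found the rate at which sparsity can be tested. Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} found the rate at which the variance can be estimated, and Kotekal and Gao \cite{KG} extended it to a wider range of sparsity.

This paper treats both problems for matrices with sparse rows. We observe
\begin{equation}\label{model}
y_{ij}=m_{ij}+\sigma\xi_{ij},\qquad i=1,\dots,n_1,\quad j=1,\dots,n_2,
\end{equation}
where the $\xi_{ij}$ are i.i.d.\ $\cN(0,1)$. Let $\cA(s)$ be the class of matrices $M=(m_{ij})$ with at most $s$ non-zero entries in each row. Klopp and Tsybakov \cite{KT} proved that the minimax squared error for estimating $M\in\cA(s)$ is of order $\sigma^2s\log(en_2/s)$ per row. One gets this rate by treating the rows separately. One also gets it by using only \emph{global sparsity}, that is, by viewing $M$ as a vector of length $n_1n_2$ with at most $n_1s$ non-zero entries. They concluded that the matrix structure neither helps nor hurts. We show that, for inference on the model itself, it does both.

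Let $\rho_*^2$ be the smallest squared distance per row from $\cA(s)$ that a test can detect when $\sigma=1$. Let $\delta_*$ be the minimax error for estimating $\sigma^2$ when $M\in\cA(s)$. Under global sparsity, the results of \cite{CV,CCNT,KG} say that the analogues of $\rho_*^2$ and $n_2\delta_*$ are both of order
\[
\psi_0=\sqrt{\frac{n_2}{n_1}}+\frac{s}{\log(e+n_1s^2/n_2)} .
\]
Under row sparsity there are two zones.

If $n_1\le (sn_2)^{(1-\gamma)(s+1)}$ for a fixed $\gamma>0$, then $n_2\delta_*$ is still of order $\psi_0$, but the testing rate has an additional term. For example, if $\log^4(en_2)\le s\le n_2^{1/3}$ and $n_1\le n_2^{s/2}$, then
\begin{equation}\label{example}
\rho_*^2\asymp \sqrt{\frac{n_2}{n_1}}+\frac{s}{\log(n_1n_2)}+\frac{s\log^3n_2}{\log^2(n_1n_2)} .
\end{equation}
For $n_1=n_2^a$ with fixed $a>1$, this is the estimation rate $s\log n_2$ of \cite{KT}. It exceeds the rate for testing global sparsity by a factor $\log^2n_2$.

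If $n_1\ge (sn_2\log^4(en_2))^{s+1}$, then
\begin{equation}\label{poly}
\rho_*^2\asymp n_2\delta_*\asymp \sqrt{sn_2}\;n_1^{-1/(2s+2)} ,
\end{equation}
whereas $\psi_0$ decreases only like $1/\log n_1$. The constants in \eqref{example} and \eqref{poly} are absolute. Very tall matrices arise in replicability analysis, where many features are measured in a few studies. There, $M\in\cA(s)$ means that the partial conjunction null hypothesis \cite{BH} holds for every feature.

For fixed $s$ we determine both rates for all $n_1$ and $n_2$. In particular,
\[
\rho_*^2\asymp_s\sqrt{\frac{n_2}{n_1}}+\log\Big(1+\sqrt{n_2}\;n_1^{-1/(2s+2)}\Big).
\]
When $s$ grows, two gaps remain. In the window between the two zones our bounds match only up to powers of $\log n_2$. Also, for $s<\log^4(en_2)$, one term of the testing rate contains an exponential whose constant we do not identify.

To our knowledge, these rates were known only for $n_1=1$. Work on detection of matrices with sparse rows and columns \cite{CW} concerns the simple hypothesis $M=0$, with sparsity imposed on the alternative. We use several ideas from elsewhere. Lower bounds by moment matching go back to \cite{LNS}. Fourier methods for counting non-zero means and for estimating the variance are due to \cite{Jin,CJ} and are central in \cite{CV,CCNT,KG}. Our combinations of symmetric functions are in the spirit of approximate inclusion--exclusion \cite{LN}, and we rely on two results about polynomials bounded at integer points \cite{CR,BCWZ}.

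The main difficulty in the lower bounds is that the sparsity constraint must hold in every row. The product priors of the vector theory violate it when there are many rows. We replace them by priors with limited independence, using a selection lemma (Lemma \ref{selection}). Section \ref{notation} gives the definitions. Section \ref{lower} contains the lower bounds. Section \ref{minimax} gives the upper bounds and the resulting rates, see Corollaries \ref{main} and \ref{fixed}. The remaining proofs are in the appendix.

\subsection{Definitions and notation}\label{notation}

Throughout, $n_1\ge1$ and $1\le s\le n_2/2$ are integers. In proofs we write $n=n_2$ and $N=n_1n_2$. We denote by $\bP_{M,\sigma^2}$ the law of the observations, by $\|\cdot\|_2$ the Frobenius norm, and by $\xi$ a standard normal variable. Set
\[
d^2(M)=\frac1{n_1}\min_{A\in\cA(s)}\|M-A\|_2^2 .
\]
The quantity $\rho_*^2$ is the infimum of all $x>0$ for which some test $T$ satisfies
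\[
\sup_{M\in\cA(s)}\bP_{M,1}(T=1)+\sup_{M:\,d^2(M)\ge x}\bP_{M,1}(T=0)\le\frac13 .
\]
The quantity $\delta_*$ is the infimum of all $x>0$ for which some estimator $\hat\sigma^2$ satisfies
\[
\sup_{M\in\cA(s)}\ \sup_{1\le\sigma^2\le2}\bP_{M,\sigma^2}\big(|\hat\sigma^2-\sigma^2|>x\big)\le\frac13 .
\]
To state the rates, put
\[
L=\log\Big(e+\frac{n_1s^2}{n_2}\Big),\qquad \Lambda=\log\Big(1+\frac{n_2}{s^2}\Big),\qquad \kappa=1+\frac L\Lambda,
\]
\[
\psi_0=\sqrt{\frac{n_2}{n_1}}+\frac sL,\qquad
\psi_1(b)=\frac{s\Lambda}{\kappa^2}\,e^{-b\kappa^2/s},\qquad
\psi_2=\sqrt{sn_2}\;n_1^{-1/(2s+2)} ,
\]
and $n^*=(sn_2\log^4(en_2))^{s+1}$. Thus $n_1\ge n^*$ if and only if $\psi_2\le\log^{-2}(en_2)$.

We write $(w)_l=w(w-1)\cdots(w-l+1)$, and $e_l(x)$ for the elementary symmetric polynomial of degree $l$ in the coordinates of $x$. Also $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\asymp_s$ allows them to depend on $s$. We will use the following consequence of Pinsker's inequality:
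\begin{equation}\label{tensor}
\TV(P^{\otimes m},Q^{\otimes m})^2\le m\,\chi^2(P,Q).
\end{equation}

\section{Lower bounds}\label{lower}

The first bound applies to both problems.

\begin{theorem}\label{lb1}
For every integer $1\le r\le s/2+1$,
\[
\rho_*^2\wedge (n_2\delta_*)\ \ge\ c\left[\sqrt{\frac{n_2}{n_1}}+\min\Big\{\frac rL,\ \sqrt{sn_2}\;n_1^{-1/(2(s+2-r))}\Big\}\right].
\]
\end{theorem}

\begin{proof}
Let $0<\delta\le1$. Suppose that $\mathbb Q_0$ is a mixture of the laws $\bP_{M,1}$ and $\mathbb Q_1$ is a mixture of the laws $\bP_{M,1+\delta}$, both over $M\in\cA(s)$. We claim that
\begin{equation}\label{reduction}
\TV(\mathbb Q_0,\mathbb Q_1)\le1/4\quad\Longrightarrow\quad \delta_*\ge\delta/2\ \text{ and }\ \rho_*^2\ge cn\delta .
\end{equation}
The first conclusion holds because any test between $\mathbb Q_0$ and $\mathbb Q_1$ has total error at least $3/4$. For the second, view $\mathbb Q_1$ as a mixture of the laws $\bP_{M',1}$, where $M'=M+\sqrt\delta\,G$ and $G$ is an independent standard Gaussian matrix. Each entry of $M'$ has modulus at most $\sqrt\delta/40$ with probability at most $1/40$. With probability at least $0.9$ there are at most $N/4$ such entries, and then $d^2(M')\ge n\delta/6400$, since $n_1s\le N/2$. At this separation every test has total error at least $3/4-0.1>1/3$. This proves \eqref{reduction}.

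Taking $M=0$ and $\delta=cN^{-1/2}$ gives the term $\sqrt{n/n_1}$. For the other term we need three lemmas, proved in Appendices \ref{app_sel} and \ref{app_one}.

Let $X,X'$ be laws on $\mathbb R$ and let $\pi$ be a law on $\{0,\dots,n\}$. Generate a row as follows. Draw $W\sim\pi$ and a uniformly random set $S$ of $W$ positions. Then draw the entries independently, from $X'$ on $S$ and from $X$ elsewhere. Call the resulting law $P_\pi$, and put $\mu_l(\pi)=\bE(W)_l/(n)_l$.

\begin{lemma}\label{chi}
If $\chi=\chi^2(X',X)<\infty$ and $\pi(0)>0$, then
\[
\chi^2(P_{\pi'},P_\pi)\le\frac1{\pi(0)}\sum_{l=1}^n\frac{(n\chi)^l}{l!}\big(\mu_l(\pi')-\mu_l(\pi)\big)^2 .
\]
\end{lemma}

The next lemma selects a random support that never has more than $s$ elements, although any $s+1-r$ of its indicators are independent. See \cite{BGP} for the general link between limited independence and moment problems.

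\begin{lemma}\label{selection}
Let $1\le r\le s+1$ be an integer and $p=r/(16n)$. There is a law $\pi$ on $\{0,\dots,s\}$ such that $\mu_l(\pi)=p^l$ for $l\le s+1-r$, and $\mu_l(\pi)\le2p^l$ for all $l\le n$.
\end{lemma}

The last lemma hides a change of variance in a single entry. It is a light-tailed version of constructions in \cite{CJ,CCNT}. Light tails are needed to apply Lemma \ref{chi}.

\begin{lemma}\label{onedim}
There is an absolute constant $0<c_0\le1/8$ with the following property. Let $0<h\le1$, $0<p\le1/2$, $\delta=c_0ph^2$, $X_0=\cN(0,1)$ and $X_1=\cN(0,1+\delta)$. There are probability densities $g_0,g_1$ such that the laws $X_a'=g_a*X_a$ and $F_a=(1-p)X_a+pX_a'$ satisfy
\[
\chi^2(X_a',X_a)\le Ch^4\quad(a=0,1),\qquad \chi^2(F_1,F_0)\le C\delta^2e^{-c/h^2}.
\]
\end{lemma}

Put $k=s+2-r$, so that $k\ge s/2+1\ge r$. For a small absolute constant $\tau>0$, define
\[
\delta=\frac\tau n\min\Big\{\frac rL,\ \sqrt{sn}\;n_1^{-1/(2k)}\Big\},\qquad p=\frac r{16n},\qquad h^2=\frac{\delta}{c_0p}\le\frac{16\tau}{c_0L}.
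\]
Let $Q_a$ be the row law $P_\pi$ built from $(X_a,X_a')$ and the law $\pi$ of Lemma \ref{selection}. Then $\mathbb Q_a=Q_a^{\otimes n_1}$ are mixtures of the form required in \eqref{reduction}.

The law $F_a^{\otimes n}$ is obtained in the same way from the binomial law with parameters $(n,p)$. For that law $\mu_l=p^l$, and the mass at zero is at least $e^{-r/8}$. Lemma \ref{chi}, together with $l!\ge(k/e)^l$ for $l\ge k$, gives
\[
\chi^2(Q_a,F_a^{\otimes n})\le e^{r/8}\sum_{l\ge k}\frac{(Cn\delta^2)^l}{l!}
\le e^k\sum_{l\ge k}\big(C\tau^2n_1^{-1/k}\big)^l\le\frac{C\tau^2}{n_1}.
\]
For small $\tau$ we also have
\[
N\chi^2(F_1,F_0)\le CN\delta^2e^{-L}\le C\tau^2\,\frac{n_1s^2}{n}\,e^{-L}\le C\tau^2 .
\]
By \eqref{tensor} and the triangle inequality, $\TV(\mathbb Q_0,\mathbb Q_1)\le C\tau\le1/4$. Now apply \eqref{reduction}.
\end{proof}

Testing has a second obstruction, which has no counterpart under global sparsity. A matrix can violate row sparsity because its non-zero entries are unevenly distributed among the rows. The next theorem, proved in Appendix \ref{app_lb2}, measures how much of this can be hidden.

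\begin{theorem}\label{lb2}
For every integer $1\le k\le s$,
\[
\rho_*^2\ \ge\ c\,\frac s{k^2}\,e^{-Ck^2/s}\,\log\Big(1+\frac{\sqrt{kn_2}}{s}\;n_1^{-1/(2k+2)}\Big).
\]
\end{theorem}

\section{Minimax rates of convergence}\label{minimax}

We begin with a smoothed indicator of a non-zero mean, as in \cite{Jin,CV}. Let $V$ be the average of eight independent uniform variables on $[-1,1]$, and define
\[
\phi(x)=1-\bE\cos(xV)=1-\Big(\frac{\sin(x/8)}{x/8}\Big)^8,\qquad
f_t(y)=1-\bE\big[e^{t^2V^2/2}\cos(tVy)\big].
\]
Then $\bE f_t(m+\xi)=\phi(tm)$ and $|1-f_t|\le e^{t^2/2}$. Moreover,
\begin{equation}\label{phi}
\phi(0)=0,\qquad c\,(x^2\wedge1)\le\phi(x)\le1,\qquad 1-\phi(x)\le(8/x)^8 .
\end{equation}
Summing $f_t(y_{ij})$ over the matrix only checks global sparsity. To use the rows, we estimate polynomials in the number of non-zero entries of a row. For a polynomial $P$ of degree $k$, let
\[
\widetilde P(x)=\sum_{l=0}^k\Delta^lP(0)\,e_l(x),\qquad x\in\mathbb R^{n_2},
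\]
where $\Delta$ is the forward difference. This is the multilinear polynomial equal to $P(\sum_jx_j)$ on $\{0,1\}^{n_2}$. It can be evaluated in $O(kn_2)$ operations.

\begin{lemma}\label{variance}
Let $P$ be monic of degree $1\le k\le s+1$, with all roots in $[0,s]$. Let $x_1,\dots,x_{n_2}$ be independent, with means $a_j\in[0,1]$ and $\sum_j\Var x_j\le v$. Put $A=\sum_ja_j$, and let $B$ be a sum of independent Bernoulli variables with means $a_j$. Then
\[
\bE\widetilde P(x)=\bE P(B),\qquad \Var\widetilde P(x)\le C^k\,v\,(A^2+s^2+kv)^{k-1}.
\]
\end{lemma}

For $x_j=f_t(y_{ij})$ and an $s$-sparse row we have $B\le s$. Hence $P(w)=(w)_{s+1}$ gives a statistic with mean zero under the entire null hypothesis. This is the source of the rate $\psi_2$. With fewer rows its variance is too large, and we use polynomials of lower degree that are merely bounded on $\{0,\dots,s\}$.

\begin{lemma}\label{polys}
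For $1\le k\le s$ there is a polynomial $P_k$ of some degree $1\le k'\le k$, with all roots in $[0,s]$ and leading coefficient in $(0,(4e/s)^{k'}]$, such that $|P_k|\le1$ on $\{0,\dots,s\}$ and
\[
(w-s)_+\le\epsilon_k\,(P_k(w)+1)\quad\text{for all integers }w\ge0,\qquad \epsilon_k=C\frac s{k^2}e^{-ck^2/s}.
\]
\end{lemma}

These lemmas are proved in Appendix \ref{app_poly}. The test combines degrees $k=1,2,4,\dots$ with frequencies $t^2\asymp L/k$. Low degrees detect many small entries, and high degrees detect a slight excess of larger ones. The construction is given in Appendix \ref{app_test}.

\begin{theorem}\label{ub}
There is an absolute constant $b_0>0$ such that:
\begin{itemize}
\item[(i)] if $n_1\le n^*$, then $\rho_*^2\le C(\psi_0+\psi_1(b_0))$;
\item[(ii)] if $n_1\ge n^*$, then $\rho_*^2\le C\psi_2$;
\item[(iii)] for all $n_1$, $\rho_*^2\le C_s\big(\sqrt{n_2/n_1}+\log(1+\psi_2)\big)$, where $C_s$ depends only on $s$.
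\end{itemize}
\end{theorem}

The statistic of degree $s+1$ also gives an estimating equation for the variance that is free of $M$. Let $x_i(z)$ have coordinates $(1-z\cos y_{ij})/2$, and set
\begin{equation}\label{estimator}
Q(z)=\frac{(s+1)!}{n_1}\sum_{i=1}^{n_1}e_{s+1}(x_i(z)),\qquad
\hat z=\min\big\{z\in[1,e]:\ Q(z)\le(C_0\psi_2)^{s+1}\big\}.
\end{equation}
Here $C_0$ is a large absolute constant, and $\hat z=e$ if the set is empty. The estimator is $\hat\sigma^2=2\log\hat z$. It gives the bound $\psi_2$ in the next theorem, proved in Appendix \ref{app_var}.

\begin{theorem}\label{ubvar}
For all $n_1\ge1$ we have $n_2\delta_*\le C(\psi_0\wedge\psi_2)$.
\end{theorem}

Combining the four theorems gives the minimax rates. The computations are in Appendix \ref{app_cor}.

\begin{Corollary}\label{main}
There are absolute constants $b_1\ge b_0>0$ such that the following holds.
\begin{itemize}
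\item[(i)] If $0<\gamma<1$ and $n_1\le(sn_2)^{(1-\gamma)(s+1)}$, then
\[
c\gamma\,(\psi_0+\psi_1(b_1))\le\rho_*^2\le C(\psi_0+\psi_1(b_0)),\qquad c\gamma\,\psi_0\le n_2\delta_*\le C\psi_0 .
\]
If in addition $s\ge\Lambda^4$ or $s\ge\kappa^2$, then, with constants depending only on $\gamma$,
\begin{equation}\label{three}
\rho_*^2\asymp\sqrt{\frac{n_2}{n_1}}+\frac sL+\frac{s\Lambda^3}{(\Lambda+L)^2}.
\end{equation}
\item[(ii)] If $n_1\ge n^*$, then $\rho_*^2\asymp n_2\delta_*\asymp\psi_2$.
\item[(iii)] If $(sn_2)^{(s+1)/2}\le n_1\le n^*$, then
\[
\frac c{\log^2 n_2}\le\rho_*^2\le C\log n_2,\qquad
\frac{c\,(\psi_0\wedge\psi_2)}{s\wedge\log n_2}\le n_2\delta_*\le C(\psi_0\wedge\psi_2).
\]
\end{itemize}
\end{Corollary}

\begin{Corollary}\label{fixed}
For all $n_1\ge1$ and $n_2\ge2s$,
\[
\rho_*^2\asymp_s\sqrt{n_2/n_1}+\log(1+\psi_2),\qquad n_2\delta_*\asymp_s\psi_0\wedge\psi_2 .
\]
\end{Corollary}

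For $n_1=1$ we have $\psi_1(b)\le s\Lambda\le\sqrt{n_2}$, so Corollary \ref{main}(i) reduces to the known vector rates.

\appendix

\section{Proofs of Lemmas \ref{chi} and \ref{selection}}\label{app_sel}

\emph{Lemma \ref{chi}.} Let $g=dX'/dX-1$. The density of $P_\pi$ with respect to $X^{\otimes n}$ is
\[
\bE_S\prod_{j\in S}(1+g(y_j))=\sum_{J\subset\{1,\dots,n\}}\mu_{|J|}(\pi)\prod_{j\in J}g(y_j).
\]
The left side is at least $\pi(0)$. The products on the right are orthogonal in $L_2(X^{\otimes n})$, with squared norms $\chi^{|J|}$. It remains to use $\binom nl\le n^l/l!$.

\medskip\noindent
\emph{Lemma \ref{selection}.} Put $m=s+1-r$ and let $\beta$ be the binomial law with parameters $(n,p)$. Let $\ell_0,\dots,\ell_m$ be the Lagrange basis polynomials for the nodes $0,\dots,m$. Define
\[
\pi(j)=\beta(j)+\sum_{w>s}\beta(w)\ell_j(w)\quad(0\le j\le m),\qquad \pi(j)=\beta(j)\quad(m<j\le s).
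\]
Then $\pi$ and $\beta$ give the same integral to every polynomial of degree at most $m$. It suffices to show that $|\pi(j)-\beta(j)|\le\beta(j)$ for $j\le m$, since then $0\le\pi\le2\beta$. Let $\lambda=2np=r/8$. For $w>s$,
\[
|\ell_j(w)|\le\frac{w!}{(w-m)!\,j!\,(m-j)!},\qquad \frac{\beta(w)}{\beta(j)}\le\frac{j!}{w!}\,\lambda^{w-j}.
\]
Since $w-m\ge r$, we obtain
\[
\frac{|\pi(j)-\beta(j)|}{\beta(j)}\le\frac{\lambda^{m-j}}{(m-j)!}\sum_{l\ge r}\frac{\lambda^l}{l!}
\le e^{2\lambda}\frac{\lambda^r}{r!}\le\Big(\frac{e^{5/4}}8\Big)^r<1 .
\]

\section{Proof of Lemma \ref{onedim}}\label{app_one}

Let $\varphi_v$ be the density of $\cN(0,v)$, and write $\hat f(t)=\int e^{itx}f(x)\,dx$. Fix an even Schwartz function $\vartheta$ with $0\le\hat\vartheta\le1$ and $\hat\vartheta=1$ on $[-1,1]$. Put $\omega(x)=h^{-1}\vartheta(x/h)e^{-3x^2}$. Then $\hat\omega(t)=\bE\hat\vartheta(h(t+\sqrt6\,\xi))$, so
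\begin{equation}\label{omega}
0\le1-\hat\omega(t)\le\bP\big(|t+\sqrt6\,\xi|>1/h\big).
\end{equation}
Also $|\omega''(x)|\le Ch^{-3}(1+|x|/h)^{-4}e^{-2x^2}$.

Let $g_1$ be the probability density proportional to $(1+|x|/h)^{-4}e^{-x^2}$. Its normalizing factor is of order $1/h$. Using $2(x-z)^2\ge x^2-2z^2$, we get
\[
|\omega''(x-z)|\le Ch^{-2}g_1(x)\,(1+|z|/h)^4e^{2z^2}.
\]
Since $\delta\le h^2/8\le1/8$, the even function
\[
q=\omega*\varphi_\delta-\omega=\frac12\int_0^\delta\omega''*\varphi_v\,dv
\]
satisfies $|q|\le C\delta h^{-2}g_1$. Also $\int q=0$.

For $x\ge0$ and $0\le z\le h$ we have $g_1(x-z)\ge g_1(x)\wedge g_1(h)\ge g_1(x)/(16e)$. Hence $g_1*\varphi_\delta\ge cg_1$. If $c_0$ is small, then $|q|\le p\,g_1*\varphi_\delta$, and
\[
g_0=g_1*\varphi_\delta+\frac{1-p}{p}\,q
\]
is an even probability density with $g_0\le2g_1*\varphi_\delta$.

We have $\int e^{x^2}g_1\le C$ and $\int x^2e^{x^2}g_1\le Ch^2$. With $(x+z)^2\le2x^2+2z^2$, this gives $\int x^2e^{x^2/2}g_a\le Ch^2$ for $a=0,1$. For independent $m,m'$ with density $g_a$, symmetry yields
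\[
\chi^2(X_a',X_a)\le\bE\cosh(mm')-1\le\tfrac12\big(\bE\,m^2e^{m^2/2}\big)^2\le Ch^4 .
\]

Finally, $F_1-F_0$ has density $(1-p)H$, where
\[
H=\varphi_{1+\delta}-\varphi_1-q*\varphi_1,\qquad \hat H(t)=e^{-t^2/2}(e^{-\delta t^2/2}-1)(1-\hat\omega(t)).
\]
Fourier inversion and \eqref{omega} give $|H|\le C\delta e^{-c/h^2}$. The bound on $q$ gives $|H(y)|\le C\delta h^{-3}e^{-y^2/3}$. Raising these bounds to the powers $1/4$ and $7/4$ and multiplying, we get $H^2(y)\le C\delta^2e^{-c/h^2}e^{-7y^2/12}$, with a smaller $c$. The density of $F_0$ is at least $\varphi_1/2$, and the lemma follows.

\section{Proof of Theorem \ref{lb2}}\label{app_lb2}

We use the theorem of Coppersmith and Rivlin \cite{CR}: a polynomial of degree at most $k\le s$ that is bounded in modulus by $1$ on $\{0,\dots,s\}$ is bounded in modulus by $Ce^{Ck^2/s}$ on $[0,s]$.

Put $j=\lceil s/k^2\rceil\le s$, and let $\mathsf T_k$ be the Chebyshev polynomial. We have $\mathsf T_k(1+2j/s)\le e^{2k\sqrt{j/s}}\le e^{2+2k^2/s}$. By the extremal growth property of $\mathsf T_k$, any polynomial $P$ as above satisfies $|P(s+j)|\le Ce^{Ck^2/s}$. By the Hahn--Banach theorem there is a signed measure $\nu=\nu_+-\nu_-$ on $\{0,\dots,s\}$, of total variation at most $Ce^{Ck^2/s}$, such that $\int P\,d\nu=P(s+j)$ whenever $\deg P\le k$.

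Let $Z$ be the mass of $\nu_+$, so that $\nu_-$ has mass $Z-1$. Writing $\mathbf 1_w$ for the point mass at $w$, define
\[
\alpha=\frac1{2Z},\qquad \pi_0=\tfrac12\mathbf 1_0+\alpha\nu_+,\qquad \pi_1=\tfrac12\mathbf 1_0+\alpha(\nu_-+\mathbf 1_{s+j}).
\]
These are probability laws with the same first $k$ moments, and $\alpha\ge ce^{-Ck^2/s}$. Both satisfy $0\le\mu_l\le(2s/n)^l$.

Take $X=\cN(0,1)$ and $X'=\frac12\cN(\sqrt u,1)+\frac12\cN(-\sqrt u,1)$, where
\[
u=\log\Big(1+\tau\frac{\sqrt{kn}}s\,n_1^{-1/(2k+2)}\Big)
\]
and $\tau$ is a small absolute constant. Then $\chi=\cosh u-1\le(e^u-1)^2$. By Lemma \ref{chi},
\[
\chi^2(P_{\pi_1},P_{\pi_0})\le2\sum_{l>k}\frac{(4\tau^2k\,n_1^{-1/(k+1)})^l}{l!}\le\frac1{16n_1}.
\]
With independent rows, the two laws of the matrix are therefore within total variation $1/4$. Under the first, $M\in\cA(s)$.

Suppose that $n_1\alpha\ge40$. Under the second law, with probability at least $0.9$, at least $n_1\alpha/2$ rows have $s+j$ entries of modulus $\sqrt u$. Hence $\rho_*^2\ge\alpha ju/2$. If $n_1\alpha<40$, then $j\sqrt k\le2s$ gives $\alpha ju\le80\sqrt n/n_1$, which is at most $C\rho_*^2$ by Theorem \ref{lb1}. In both cases the theorem follows from $\log(1+\tau x)\ge\tau\log(1+x)$.

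\section{Proofs of Lemmas \ref{variance} and \ref{polys}}\label{app_poly}

\emph{Lemma \ref{variance}.} The formula for the mean follows from multilinearity. The terms of the expansion
\[
\widetilde P(x)=\sum_J\partial_J\widetilde P(a)\prod_{j\in J}(x_j-a_j)
\]
are orthogonal. For $|J|=l$ we have $\partial_J\widetilde P(a)=\bE\Delta^lP(B_J)$, where $B_J\le B$ is the sum of the Bernoulli variables outside $J$. By the mean value theorem and the location of the roots, $|\Delta^lP(w)|\le k^l(w+2s)^{k-l}$ for $w\ge0$.

Since $\bE e^B\le e^{2A}$, we have $\bP(B\ge2A+x)\le e^{-x}$, so $(\bE B^k)^{1/k}\le2A+k$. Thus $|\partial_J\widetilde P(a)|\le k^l(2A+4s)^{k-l}$, and
\[
\Var\widetilde P(x)\le\sum_{l=1}^k\frac{v^l}{l!}k^{2l}(2A+4s)^{2(k-l)}\le e^k\,kv\,\big((2A+4s)^2+kv\big)^{k-1}.
\]

\medskip\noindent
\emph{Lemma \ref{polys}.} Let $C_1$ be a large constant. If $k\le C_1\sqrt s$, take $P_k(w)=\mathsf T_k(2w/s-1)$. By convexity, $P_k(w)\ge1+2k^2(w-s)/s$ for $w\ge s$, which suffices.

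For $k>C_1\sqrt s$ we use the following result of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}; see \cite{Sherstov} for an explicit construction. For $2^{-m}\le\eta\le1/3$, the function $x_1\cdots x_m$ on $\{0,1\}^m$ can be approximated within $\eta$ by a real polynomial of degree at most $C\sqrt{m\log(1/\eta)}$.

Take $m=s+1$ and $\eta=e^{-ck^2/s}$, with $c$ small enough that the degree is at most $k$. Choose $C_1$ so that $\eta\le1/4$. Averaging over permutations of the variables and normalizing gives a non-constant univariate polynomial $Q$ with $Q(s+1)=1$ and $|Q|\le2\eta$ on $\{0,\dots,s\}$. Write
\[
Q(w)=\prod_{l=1}^{k'}\big(1-(s+1-w)\zeta_l\big),\qquad \zeta_l\in\mathbb C .
\]
Replace each $\zeta_l$ by its projection on the segment $[1/(s+1),1]$. This segment contains $1/(s+1-w)$ for $0\le w\le s$, so $|Q(w)|$ does not increase at these points. All roots now lie in $[0,s]$. Hence $Q$ is non-negative and convex on $[s,\infty)$, and $Q(w)\ge(w-s)/2$ for $w\ge s+1$. Take $P_k=Q/(2\eta)$. We have $4\eta\le\epsilon_k$ for suitable constants in $\epsilon_k$.

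In both cases, the difference of order $k'$ with step $\lfloor s/k'\rfloor$ shows that the leading coefficient is at most $2^{k'}/(k'!\lfloor s/k'\rfloor^{k'})\le(4e/s)^{k'}$.

\section{Proof of Theorem \ref{ub}}\label{app_test}

Put $W_i(u)=\#\{j:m_{ij}^2>u\}$ and $D(u)=n_1^{-1}\sum_i(W_i(u)-s)_+$. If $m_{i(1)}^2\ge m_{i(2)}^2\ge\dots$ are the ordered squares in row $i$, then
\[
\int_0^UD(u)\,du=\frac1{n_1}\sum_i\sum_{j>s}\big(m_{i(j)}^2\wedge U\big),\qquad d^2(M)=\int_0^\infty D(u)\,du .
\]
In each part of the theorem we combine several tests, rejecting if any of them rejects. Their levels add up to at most $1/6$. Call $M$ \emph{undetected} if the combined test accepts with probability greater than $1/6$. It is enough to bound $d^2(M)$ for undetected $M$. If one of the tests rejects when $T>x$, then by Chebyshev's inequality an undetected $M$ satisfies
\begin{equation}\label{undetected}
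\bE T\le x+\sqrt{6\Var T}.
\end{equation}

When a frequency $t$ is specified, we write
\[
x_{ij}=f_t(y_{ij}),\quad a_{ij}=\phi(tm_{ij}),\quad \hat A_i=\sum_jx_{ij},\quad A_i=\sum_ja_{ij},\quad v=ne^{t^2}.
\]
Hoeffding's inequality gives
\begin{equation}\label{hoeffding}
\bP\Big(\max_i|\hat A_i-A_i|>z\sqrt v\Big)\le2n_1e^{-z^2/2}.
\end{equation}
We first describe three tests that are valid for all $n_1$.

\medskip\noindent
\textit{Test 1: large entries.} Let $U\ge16$. Put $q_u=\bP(4\xi^2>u)\le e^{-u/8}$ and
\[
\hat W_i(u)=\#\{j:4y_{ij}^2>u\}-nq_u,\qquad T=\frac1{n_1}\sum_i\int_U^\infty(\hat W_i(u)-s)_+\,du .
\]
Reject if $T>50\eta$, where $\eta=16(\sqrt n+s)e^{-U/16}$. Under the null, $\bE(\hat W_i(u)-s)_+\le\sqrt{nq_u}$. Thus $\bE T\le\eta$ and the level is at most $0.02$.

For any $M$, the probability that $4y_{ij}^2>u$ is at least $q_u$, and it is at least $1-q_u$ if $m_{ij}^2>u$. So $\hat W_i(u)$ stochastically dominates a variable with mean $(1-2q_u)W_i(u)$ and variance at most $nq_u$. As $q_u\le1/4$,
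\[
\bE\Big[\tfrac12(W_i(u)-s)_+-(\hat W_i(u)-s)_+\Big]_+\le2sq_u+\sqrt{nq_u}.
\]
Integration gives $\bE[\frac12\int_U^\infty D-T]_+\le\eta$. By Markov's inequality, an undetected $M$ satisfies
\begin{equation}\label{T1}
\int_U^\infty D\le C(\sqrt n+s)e^{-U/16}.
\end{equation}

\medskip\noindent
\textit{Test 2: truncated squares.} Let $U\ge16$, $\eta=\sqrt{n/n_1}+sU$, and
\[
T=\frac1{n_1}\sum_{i,j}\big(y_{ij}^2\wedge U-\bE(\xi^2\wedge U)\big).
\]
Reject if $T>11\eta$. An entry with mean $m$ contributes the expectation
\[
g(m)=\int_0^U\big[\bP((m+\xi)^2>u)-\bP(\xi^2>u)\big]du\le U .
\]
The integrand is non-negative. It is at least $c(m^2\wedge1)$ for $1/4\le u\le1$, and at least $1/6$ for $1\le u\le m^2$. Thus $g(m)\ge c(m^2\wedge U)$. By the Gaussian Poincar\'e inequality the variance of the contribution is at most $4(1+g(m))$, so $\Var T\le4(n+\bE T)/n_1$. Under the null $\bE T\le sU$, and the level is at most $0.08$. By \eqref{undetected}, an undetected $M$ satisfies
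\begin{equation}\label{T2}
\int_0^UD\le C\big(\sqrt{n/n_1}+sU\big).
\end{equation}

\medskip\noindent
\textit{Test 3: degree $s+1$.} Take $k=s+1$, $t=1$, $R=\sqrt{sn}$, and $T=n_1^{-1}\sum_ik!\,e_k(x_i)$. Let $d_i$ be the sum of the $a_{ij}$ in row $i$ with the $s$ largest omitted. Summing over ordered $k$-tuples of distinct indices, one index at a time, we get
\begin{equation}\label{ek}
g_i:=k!\,e_k(a_i)\ge d_i^k,\qquad A_i\le s+d_i .
\end{equation}
Reject if $\max_i\hat A_i>s+8Rn_1^{1/(2k)}$ or if $T>8\eta$, where $\eta=(C_2\psi_2)^k$ and $C_2$ is a large constant.

Since $2sn_1^{1/k}\ge k+\log n_1$, inequality \eqref{hoeffding} shows that the first rule has level at most $2e^{-10}$. It also shows that an undetected $M$ has $A_i\le17Rn_1^{1/(2k)}$ for all $i$. This bound holds under the null as well. Considering the cases $d_i\le R$ and $d_i>R$, we deduce that
\[
(A_i+R)^{2k}\le(3R)^{2k}+(54R)^k\sqrt{n_1}\,g_i .
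\]
By Lemma \ref{variance} with $P(w)=(w)_k$, the variance of $k!\,e_k(x_i)$ is at most $(C(A_i+R))^{2k}$. Hence $\Var T\le\eta^2+\eta\,\bE T$ if $C_2$ is large. Under the null $\bE T=0$, so the total level is at most $0.02$. For undetected $M$, \eqref{undetected} gives $\bE T\le C\eta$, and therefore $(n_1^{-1}\sum_id_i^k)^{1/k}\le C\psi_2$.

By \eqref{phi}, $\sum_{j>s}(m_{i(j)}^2\wedge1)\le Cd_i$. In particular, $d_i\ge c$ if $m_{i(s+1)}^2>1$. So $\sum_{j>s}(m_{i(j)}^2\wedge U)\le C(d_i+Ud_i^2)$ for every $U\ge1$. As $k\ge2$, an undetected $M$ satisfies
\begin{equation}\label{T3}
\int_0^UD\le C(\psi_2+U\psi_2^2).
\end{equation}

\medskip\noindent
\textit{Proof of (ii).} Use Tests 1 and 3 with $U=16\log(en/\psi_2)$. Since $\psi_2\le\log^{-2}(en)$, we have $U\psi_2\le C$. Add \eqref{T1} and \eqref{T3}.

\medskip\noindent
\textit{Proof of (i).} Put $\Lambda_1=\Lambda+\log(eL)$ and $U=16\Lambda_1$. Since $\sqrt n+s\le\sqrt2\,se^{\Lambda/2}$, Test 1 gives $\int_U^\infty D\le Cs/L$. Let $C_3$ be a large constant.

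\textit{Case (1): $L\le C_3\Lambda_1$.} Then $L$ and $\Lambda_1$ are at most $C(1+\Lambda)$. If $\Lambda\ge1$ then $\kappa\le C$, and if $\Lambda<1$ then $L\le C$. In both cases $sU\le C(\psi_0+\psi_1(1))$. Test 2 completes the proof, for any $b_0\le1$.

\textit{Case (2): $L>C_3\Lambda_1$.} Then $n/(n_1s^2)\le2e^{-L}$ and $\log n_1\le L+\Lambda\le2L$. Let $K$ be the largest power of two not exceeding $L/(C_3\Lambda_1)$.

We check that $K\le s$. The condition $n_1\le n^*$ gives $L\le Cs\log n$. If $s\le n^{1/4}$, then $\Lambda\ge\frac12\log n$. Otherwise, either $L\le s$ or $\log L\ge\frac14\log n$. In all cases $L/\Lambda_1\le Cs$, so $K\le s$ if $C_3$ is large.

For each $k\in\{1,2,4,\dots,K\}$ take $t^2=L/(8k)$, and reject if
\[
\max_i\hat A_i>s+\sqrt{6Lv}\qquad\text{or}\qquad T_k:=\frac1{n_1}\sum_i\widetilde P_k(x_i)>2 .
\]
By \eqref{hoeffding}, the first rule has level at most $2e^{-L}$, and every null or undetected $M$ has $A_i\le s+2\sqrt{6Lv}$ for all $i$. For such $M$, Lemmas \ref{variance} and \ref{polys} give
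\[
\Var T_k\le C^k\frac v{n_1s^2}\Big(1+\frac{Lv}{s^2}\Big)^{k-1}
\le2e^{-L}\,e^{kt^2}\,(Ce^{\Lambda_1})^k\le e^{-L/2},
\]
provided $C_3$ is large. Under the null $\bE T_k\le1$. These tests therefore have total level at most $L(2e^{-L}+e^{-L/2})\le0.1$.

For undetected $M$ we have $\bE T_k\le3$. Let $B_i$ be a sum of independent Bernoulli variables with means $a_{ij}$. Lemma \ref{polys} and Jensen's inequality give
\begin{equation}\label{excess}
\frac1{n_1}\sum_i(A_i-s)_+\le\frac1{n_1}\sum_i\bE(B_i-s)_+\le4\epsilon_k .
\end{equation}
Put $u_k=1024k^{3/2}/L$. For $k=1$, \eqref{excess} gives $n_1^{-1}\sum_iA_i\le Cs$, so $\int_0^{u_1}D\le Cs/L$ by \eqref{phi}.

For $u\ge u_k$, \eqref{phi} gives $A_i\ge(1-\theta)W_i(u)$ with $\theta=(512k/(Lu))^4\le1/2$. Then $(A_i-s)_+\ge\frac12(W_i(u)-s)_+-\theta s$, and \eqref{excess} yields
\[
D(u)\le8\epsilon_k+2s\Big(\frac{512k}{Lu}\Big)^4,\qquad u\ge u_k .
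\]
Both $\epsilon_ku_{2k}$ and the integral of the last term over $[u_k,\infty)$ are at most $Cs/(L\sqrt k)$. Use this bound on $[u_k,u_{2k}]$ for $k<K$, and on $[u_K,U]$ for $k=K$. Summing over $k$, we obtain
\[
d^2(M)\le Cs/L+C\Lambda_1\epsilon_K .
\]
If $\Lambda\ge\log(eL)$, then $\Lambda_1\le2\Lambda$ and $K\ge c\kappa$, so $\Lambda_1\epsilon_K\le C\psi_1(b_0)$ for small $b_0$. Otherwise $\Lambda_1\epsilon_K\le Cs\log^3(eL)/L^2\le Cs/L$.

\medskip\noindent
\textit{Proof of (iii).} Constants may now depend on $s$. Put $k=s+1$ and
\[
\psi=\sqrt{n/n_1}+\log(1+\psi_2),\qquad U_1=16\log(e+\psi_2),\qquad U_2=16\log(e+N)\ge U_1 .
\]
Test 1 gives $\int_{U_2}^\infty D\le C\psi$. We get $\int_0^{U_1}D\le C\psi$ from Test 2 if $\psi_2\ge1$, and from Test 3 if $\psi_2<1$.

For $U_1\le u\le U_2$ let $x_{ij}(u)=\mathbb I(4y_{ij}^2>u)-q_u$. Its mean $a_{ij}$ lies in $[0,1]$, vanishes if $m_{ij}=0$, and is at least $1/2$ if $m_{ij}^2>u$. Its variance is at most $q_u+a_{ij}$. Define $A_i$ and $g_i$ from these means. Then \eqref{ek} still holds, and $g_i\ge c\binom{W_i(u)}k\ge c(W_i(u)-s)_+$. By Lemma \ref{variance},
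\[
\Var\big(k!\,e_k(x_i(u))\big)\le C(nq_u+A_i)(A_i^2+nq_u+1)^{k-1}\le C(1+nq_u)^k+\frac{g_i^2}{100}.
\]
To see the last inequality, take a large constant $C_4$. If $A_i^2\le C_4(1+nq_u)$, the first term on the right suffices. Otherwise $g_i\ge(A_i/2)^k$ and $nq_u+A_i\le2A_i^2/\sqrt{C_4}$, so the second suffices.

Let $T=n_1^{-1}\sum_i\int_{U_1}^{U_2}k!\,e_k(x_i(u))\,du$. Minkowski's inequality gives
\[
\sqrt{\Var T}\le C\Big(\psi_2^ke^{-kU_1/16}+\frac{U_2}{\sqrt{n_1}}\Big)+\frac{\bE T}{10}\le C_5\psi+\frac{\bE T}{10},
\]
where we used $\psi_2\ge n_1^{-1/4}$. Reject if $T>10C_5\psi$. Under the null $\bE T=0$, so the level is at most $0.01$. For undetected $M$, \eqref{undetected} gives $\int_{U_1}^{U_2}D\le C\,\bE T\le C\psi$. This completes the proof.

\section{Proof of Theorem \ref{ubvar}}\label{app_var}

\textit{The bound $\psi_0$.} This is the bound under global sparsity \cite{CCNT,KG}. We include a short version of their argument for our range of parameters. Put $\varepsilon=s/n$, $t_0^2=L/16$, and $\beta(t)=N^{-1}\sum_{i,j}\cos(tm_{ij})\le1$. Since $\cos x+\cos2x\ge-9/8$,
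\[
\max\{\beta(t_0),\beta(2t_0)\}\ge1-25\varepsilon/16\ge7/32 .
\]
With probability at least $7/9$, for both $t\in\{t_0,2t_0\}$,
\[
Z(t):=\frac1N\sum_{i,j}\cos(ty_{ij})=e^{-\sigma^2t^2/2}(\beta(t)+\theta_t),\qquad |\theta_t|\le\frac{3e^{L/4}}{\sqrt N}.
\]
The last quantity is at most $C\min\{N^{-1/4},\,N^{-1/2}+\varepsilon\}$. Estimate $\sigma^2$ by the smaller of the two values $-2t^{-2}\log Z(t)$, with $\log x=-\infty$ for $x\le0$. If $N$ exceeds an absolute constant, the error is at most $C(N^{-1/2}+\varepsilon)/L\le C\psi_0/n$. For bounded $N$ the claim is trivial.

\medskip\noindent
\textit{The bound $\psi_2$.} Put $k=s+1$ and $R=\sqrt{sn}$. We may assume $n_1^{1/(2k)}\ge4$, since otherwise $\psi_0\le C\psi_2$. Let $z_0=e^{\sigma^2/2}$. The coordinates of $x_i(z_0)$ have means $(1-\cos m_{ij})/2$ and variances at most $2$. Define
\[
T_l=\frac{l!}{n_1}\sum_ie_l(x_i(z_0)).
\]
Then $T_0=1$, $\bE T_l\ge0$ and $\bE T_k=0$. Lemma \ref{variance} with $P(w)=(w)_l$ gives $\Var T_l\le(CR)^{2l}/n_1$. If $C_0$ is large, then with probability at least $2/3$,
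\[
|T_l-\bE T_l|\le(C_0R)^l/\sqrt{n_1}\qquad\text{for all }1\le l\le k .
\]
On this event $Q(z_0)=T_k\le(C_0\psi_2)^k$, so $\hat z\le z_0$ in \eqref{estimator}. Put $w=1-\hat z/z_0\in[0,1]$. Since $x_{ij}(\hat z)=(1-w)x_{ij}(z_0)+w/2$ and $(n)_k\ge(n/2)^k$,
\[
Q(\hat z)=\sum_{l=0}^k\binom kl(n-l)_{k-l}\Big(\frac w2\Big)^{k-l}(1-w)^l\,T_l
\ge\Big(\frac{nw}4\Big)^k-\frac{(nw/2+C_0R)^k}{\sqrt{n_1}} .
\]
The left side is at most $(C_0\psi_2)^k$. Rearranging and taking $k$th roots gives $nw/4\le2C_0\psi_2+nw/8$. Therefore $|\hat\sigma^2-\sigma^2|\le2ew\le C\psi_2/n$.

\section{Proofs of Corollaries \ref{main} and \ref{fixed}}\label{app_cor}

\textit{Corollary \ref{main}(i).} The upper bounds are Theorems \ref{ub}(i) and \ref{ubvar}. For the lower bounds, apply Theorem \ref{lb1} with $r=1+\lfloor\gamma s/2\rfloor$. Then $k=s+2-r\ge(1-\gamma)(s+1)$, so $\sqrt{sn}\,n_1^{-1/(2k)}\ge1$. This is at least $s/L$ if $L\ge s$. If $L<s$, then $n_1\le e^sn/s$ and $\sqrt{sn}\,n_1^{-1/(2k)}\ge s/e$. In both cases $\rho_*^2\wedge(n\delta_*)\ge c\gamma\psi_0$.

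It remains to show that $\rho_*^2\ge c\gamma\psi_1(b_1)$. If $\Lambda\le2$, then $\psi_1(b_1)\le s\Lambda^2/L\le4\psi_0$. Let $\Lambda>2$. Then $n/s^2\ge e^{3\Lambda/4}$ and $n_1\le e^{\kappa\Lambda}$.

If $\lceil2\kappa\rceil\le s$, apply Theorem \ref{lb2} with $k=\lceil2\kappa\rceil\le3\kappa$. The logarithm there is at least $\Lambda/8$, which gives the claim. Otherwise $\kappa>s/2$, so $\psi_1(b_1)\le4\Lambda e^{-b_1s/4}$. Theorem \ref{lb2} with $k=s$ gives
\[
\rho_*^2\ge\frac cs\,e^{-Cs}\log\Big(1+\frac{n^{\gamma/2}}s\Big)\ge\frac{c\gamma}{s^2}\,e^{-Cs}\log n ,
\]
and the claim follows for large $b_1$.

If $s\ge\kappa^2$, the exponential factors are of order one. If $\Lambda^4\le s<\kappa^2$, then $s\Lambda/\kappa^2\le s/(\Lambda\kappa)\le s/L$. This proves \eqref{three}. Under the conditions of \eqref{example} we have $\Lambda\asymp\log n$ and $\Lambda+L\asymp\log N$. The last term of \eqref{three} dominates $s/L$ up to a constant when $L\le\Lambda$, so \eqref{example} follows.

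\medskip\noindent
\textit{Corollary \ref{main}(ii) and (iii).} Put
\[
\ell=1+\frac{\log n_1}{s+1}=1+\log(sn)+2\log\frac1{\psi_2},\qquad r=1+\Big\lfloor\frac s{2\ell}\Big\rfloor,\qquad k=s+2-r .
\]
Then $1/k-1/(s+1)\le1/(\ell(s+1))$, so $\sqrt{sn}\,n_1^{-1/(2k)}\ge e^{-1/2}\psi_2$. Also $L\le(s+1)\ell$ and $r\ge s/(s\wedge2\ell)$. For all $n_1$, Theorem \ref{lb1} now gives
\begin{equation}\label{last}
\rho_*^2\wedge(n\delta_*)\ge c\,(\psi_2\wedge\ell^{-2}),\qquad n\delta_*\ge\frac{c\,(\psi_0\wedge\psi_2)}{s\wedge\ell}.
\end{equation}
If $n_1\ge n^*$, then $\psi_2\ell^2\le C$. With Theorems \ref{ub}(ii) and \ref{ubvar}, this proves (ii).

In the range of (iii) we have $\ell\le C\log n$ and $\psi_2\ge\log^{-2}(en)$, so \eqref{last} gives the lower bounds. In this range also $n_1\ge n$ and $L\ge\max\{1,\frac{s-1}2\log n\}$. Hence $\psi_0\le C$, $\kappa\ge cs$ and $\psi_1(b_0)\le C\log n$. The upper bounds follow from Theorems \ref{ub}(i) and \ref{ubvar}.

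\medskip\noindent
\textit{Corollary \ref{fixed}.} For testing, combine Theorem \ref{lb1}, Theorem \ref{lb2} with $k=s$, and Theorem \ref{ub}(iii). For the variance, combine \eqref{last} and Theorem \ref{ubvar}.

\end{document}
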